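# The Exact Worst-Case Restart Rate of Progressive Manifold Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive manifold identification saves communication in $\ell_1$-regularized distributed optimization by working inside a low-dimensional manifold and exchanging the full gradient only when it restarts. We determine how many restarts can be needed when the problem inside each manifold is solved exactly. For every convex loss in $d$ variables, the number is less than twice the $(d+1)$st Fibonacci number. The exponential rate of this bound, the golden ratio $\varphi$, is attained already by the LASSO: there are least-squares problems with $d$ samples that need $\varphi^{d-o(d)}$ restarts. If every selected coordinate is retained for $m$ restarts, the worst case over convex losses is $\lambda_m^{d+o(d)}$, where $\lambda_m^{m+1}=\lambda_m^m+1$.

## 1. Introduction

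When a model is trained on many machines, exchanging gradients often takes longer than computing them. Sparsity offers a remedy, because coordinates held at zero need not be transmitted. Consider

$$\min_{w\in\mathbb R^d}\ F(w):=f(w)+\|w\|_1,\qquad f=\sum_{k=1}^K f_k, \tag{1}$$

where machine $k$ holds $f_k$, and $f$ is convex, differentiable and bounded below. The manifolds on which the regularizer is partly smooth are the coordinate subspaces.

The MADPQN method of Li, Chiang and Lee (2020) confines its iterates to a shrinking sequence of such manifolds. Since it may discard a coordinate that the solution needs, it periodically restarts from $\mathbb R^d$, and each restart costs $\Theta(d)$ communication per machine. Li et al. bound the number of restarts in terms of the target accuracy and the conditioning. Their bound uses only the proximal gradient step that opens each restart, and gives no credit for the optimization inside the manifold.

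We ask how much that inner optimization can guarantee. If it is carried out exactly, how many restarts can pass before the selected manifold contains a solution? The usual termination argument gives $2^d$, since no support occurs twice. We show that the true base is $\varphi=(1+\sqrt5)/2$.

**Contributions.** Suppose that selected coordinates are retained for $m$ restarts, so that $m=1$ corresponds to Li et al. Let $\lambda_m>1$ solve $\lambda^{m+1}=\lambda^m+1$. Thus $\lambda_1=\varphi$, $\lambda_2\approx1.466$ and $\lambda_3\approx1.380$.

1. Every convex loss needs fewer than $(m+1)\lambda_m^d$ restarts (Theorem 3.2).
2. For $m=1$, the LASSO with a square invertible design can need $\varphi^{d-o(d)}$ restarts (Theorem 3.5). This is our main result: at the exponential scale, least squares is as hard as any convex loss.
3. For every $m$, the base $\lambda_m$ is attained by smooth, strongly convex, piecewise quadratic losses (Theorem 3.8).

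**Organization.** Section 2 describes the algorithm and Section 3 states the results. Section 4 discusses earlier work, and Section 5 concludes. The main construction is in Appendix A and the proofs are in Appendix B.

## 2. Manifold Selection with Restarts

### 2.1. What Does a Restart Select?

Suppose that $w^j$ minimizes $F$ over a coordinate subspace. Its support and its set of *violators* are

$$S_j:=\{i: w^j_i\ne0\},\qquad V_j:=\{i\notin S_j: |\nabla_i f(w^j)|>1\}. \tag{2}$$

The point is optimal exactly when $V_j=\emptyset$. A proximal gradient step from $w^j$, with any step size, has support $S_j\cup V_j$. With $m=1$, Algorithm 1 therefore takes one proximal gradient step and then minimizes over the manifold on which it lands.

> **Algorithm 1:** Manifold selection with memory $m$
>
> Set $w^0=0$. For $j=0,1,2,\dots$:
> 1. Communicate $\nabla f(w^j)$ and form $S_j,V_j$ by (2).
> 2. If $V_j=\emptyset$, stop. The number of restarts is $R:=j$.
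> 3. Set $W_{j+1}=\bigcup_{i=\max(0,j-m+1)}^{j}(S_i\cup V_i)$.
> 4. Let $w^{j+1}$ minimize $F$ over the vectors supported in $W_{j+1}$.

This idealizes MADPQN in two ways. The inner loop is replaced by an exact minimization, and coordinates that only nearly violate optimality are not selected. Our upper bound needs only the first idealization.

### 2.2. Prescribing a Run

Call a sequence of pairs $(S_j,V_j)$ of disjoint sets *$m$-legal* if

$$S_{j+1}\subseteq S_j\cup V_j,\qquad V_j\cap(S_i\cup V_i)=\emptyset\quad\text{for } j-m\le i<j. \tag{3}$$

Take such a sequence with $S_0=\emptyset$ and every $V_j$ nonempty. Suppose that $f$ is strictly convex and that there are points $w^j\ge0$ with supports $S_j$ such that

$$\nabla_i f(w^j)=-1\ \text{ on } S_j,\qquad \nabla_i f(w^j)<-1\ \text{ on } V_j,\qquad |\nabla_i f(w^j)|\le1\ \text{ elsewhere}. \tag{4}$$

By (3), $W_j$ contains $S_j$ and misses $V_j$, so $w^j$ satisfies the optimality conditions on $W_j$. By induction, these points are the iterates of Algorithm 1. Both lower bounds use this criterion.

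## 3. Analysis

Write $q=m+1$, and let

$$t_m(d):=\sum_{0\le a\le d/q}\binom{d-ma}{a}$$

be the number of tilings of $d$ consecutive points by tiles of lengths $1$ and $q$. We have $t_m(d)=1$ for $d\le m$, and $t_m(d)=t_m(d-1)+t_m(d-q)$ otherwise. Induction gives

$$\lambda_m^{d-m}\le t_m(d)\le\lambda_m^d. \tag{5}$$

In particular, $t_1(d)$ is the $(d+1)$st Fibonacci number.

### 3.1. The Upper Bound

In this subsection, $W_{j+1}$ may be any superset of the set in Step 3.

**Lemma 3.1.** *If $0\le j<i\le R$, then $S_i\cap V_j\ne\emptyset$. If $j+m\le R$, then $S_j,V_j,V_{j+1},\dots,V_{j+m}$ are pairwise disjoint.*

**Theorem 3.2.** *On every problem (1), Algorithm 1 stops with*

$$R<(m+1)\,t_m(d)\le(m+1)\lambda_m^d.$$

The same proof applies to the group LASSO with disjoint groups, with $d$ the number of groups.

### 3.2. The LASSO Attains the Golden Ratio

Lemma 3.1 shows why long runs are hard to build. Every later support must meet the current violators, yet the algorithm admits all of them at once. We postpone progress by making the zero coordinates violate in two alternating groups, neither of which is useful without the other.

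A point of $\{x\ge0:Ax=\alpha\}$ with support $S$ is a *nondegenerate vertex* if the submatrix $A_S$ is square and invertible. The *reduced cost* of a vector $c$ at this vertex is $c-A^\top A_S^{-\top}c_S$. The first lemma supplies a memory cell that stores about $\log_2\varphi$ bits per coordinate.

**Lemma 3.3.** *For every $n\ge3$ there are a polyhedron $\{x\in\mathbb R^n:x\ge0,\ A_0x=\alpha_0\}$, a vector $\tau$, and $N\ge(t_1(n)-2)/n^3$ nondegenerate vertices on which $\tau^\top x$ is constant. At each of these vertices, the reduced cost of $\tau$ is nonzero on every coordinate outside the support.*

A large cost alternating between multiples of $\tau$ and $-\tau$ thus produces alternating violators, whichever vertex the cell holds. The next lemma shows that one fixed convex quadratic can generate such varying costs. It also allows *auxiliary* coordinates, which are exempt from (3) at the price of being counted twice.

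**Lemma 3.4.** *Let $x^0,\dots,x^J$ be nondegenerate vertices of $\{x\ge0:Ax=\alpha\}$ with supports $S_j$, all satisfying further equations $Tx=\beta$. Let $c$ be a vector, $\mu$ an affine map, and $g^j$ the reduced cost of $c+T^\top\mu(x^j)$ at $x^j$. Divide the coordinates into $d_1$ main and $d_2$ auxiliary ones, and assume the following.*

1. *For main $i\notin S_j$ we have $g^j_i\ne0$. The pairs $(\{\text{main } i\in S_j\},\{\text{main } i:g^j_i<0\})$ form a $1$-legal sequence.*
2. *Every $S_j$ contains an auxiliary coordinate. Each auxiliary $u$ has a residue $p(u)$, and $u\in S_j$ implies $j\equiv p(u)\pmod 4$. It also implies $g_u^{j-1}<0$ if $j>0$, and $g_u^{j+1}>0$ if $j<J$.*
3. *For each auxiliary $u$ there is an affine function $\psi_u$ such that, for $j<J$, $\psi_u(x^j)$ is positive if $u\in S_{j+1}$ and negative otherwise.*

*Then there is a strictly convex quadratic $f$ in $d_1+2d_2+1$ variables for which Algorithm 1 with $m=1$ has $R\ge J$.*

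Appendix A builds a counter from many cells. They share one controller, so auxiliary coordinates make up an arbitrarily small fraction of the dimension. This gives the main result.

**Theorem 3.5.** *Let $1<\lambda<\varphi$. For every sufficiently large $d$ there are an invertible $X\in\mathbb R^{d\times d}$ and $y\in\mathbb R^d$ such that Algorithm 1 with $m=1$ needs at least $\lambda^d$ restarts on*

$$\min_w\ \tfrac12\|Xw-y\|^2+\|w\|_1.$$

**Remark 3.6.** For fixed $\lambda$, the entries of $X^\top X$ and $X^\top y$ can be taken rational, with polynomially many bits in $d$. The instances are badly conditioned, so they are consistent with the linear rate proved by Li et al. (2020).

### 3.3. Longer Memory

With memory $m$, the zero coordinates must violate in $m+1$ groups. The set systems needed for this are a special case of the capacity theorem of Gargano, Körner and Vaccaro (1994). We include a short proof of that case.

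**Lemma 3.7.** *Let $1<\lambda<\lambda_m$. For arbitrarily large $n$ there are $N\ge\lambda^n$ partitions $(S(v),V^0(v),\dots,V^m(v))$ of an $n$-element set, $v=1,\dots,N$, such that $S(v')\cap V^r(v)\ne\emptyset$ for all $r$ and all $v\ne v'$.*

**Theorem 3.8.** *Let $m\ge1$ and $1<\lambda<\lambda_m$. For every sufficiently large $d$ there is a strongly convex, piecewise quadratic $f$ on $\mathbb R^d$ with Lipschitz gradient for which Algorithm 1 needs at least $\lambda^d$ restarts.*

## 4. Related Work

**Manifold Identification and Working Sets.** Nutini et al. (2019) bound the identification time of proximal gradient in terms of conditioning and a nondegeneracy margin. Lee (2023) proves identification for inexact proximal Newton-type methods. Working-set solvers such as those of Yuan et al. (2012) and Johnson & Guestrin (2015) also alternate full gradient evaluations with restricted solves. Our bounds depend only on $d$ and $m$, and we know of no earlier determination of their exponential rate.

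**Exponential Examples.** Mairal & Yu (2012) construct LASSO regularization paths with $(3^d+1)/2$ segments. De Loera et al. (2020) show that Wolfe's method, which inserts one point at a time, can take exponential time. Fearnley (2010) and Friedmann (2011) use counters to obtain exponential runs of policy and strategy iteration, which make many changes per step. Adler et al. (2014) encode computations in simplex paths. We borrow the idea of simulating a counter from this literature. Matching Theorem 3.2 additionally requires that almost no coordinates be spent on controlling it.

**Set Pairs and Polytopes.** That every nonempty set of violators meets an optimal support is the key observation of Clarkson (1995). Brise & Gärtner (2009, Lemma 3.2) prove the first part of Lemma 3.1 for working sets that only grow. Our counting tool is the set-pair inequality of Frankl (1982) and Kalai (1984), which Alon & Kalai (1985) used to prove the upper bound theorem for polytopes. The vertices in Lemma 3.3 come from the evenness condition of Gale (1963) for cyclic polytopes.

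## 5. Conclusions

With exact inner solves, the worst-case number of restarts grows like the powers of the golden ratio, both for general convex losses and for the LASSO. Memory $m$ lowers the base for convex losses to exactly $\lambda_m$. We do not know whether quadratic losses attain $\lambda_m$ when $m\ge2$. Our bounds also do not cover inner loops that stop early or discard a coordinate that the restricted problem needs.

## A. Construction Details

This appendix defines the data to which Lemma 3.4 is applied. Its hypotheses are checked in Appendix B.5.

### A.1. The Counter

Take the vertices of Lemma 3.3, with $n$ large enough that $N\ge2$. Choose a rational vector $\kappa$ that takes distinct values on them. Number them $v_1,\dots,v_N$ and scale $\kappa$ so that, for some $\delta>0$,

$$\delta\le\kappa^\top(v_{i'}-v_i)\le1\qquad\text{whenever } i<i'. \tag{6}$$

There are $k$ *rows* of $N$ *cells*, and each cell holds one of these vertices. Position $l$ of row $r$ is cell $b=(r-1)N+l$.

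Let $L=N!$. List the permutations of $v_1,\dots,v_N$ as $\pi_1,\dots,\pi_L$ in lexicographic order, with position $N$ the most significant, and put $\pi_{L+1}=\pi_1$. Each row is one digit of a base-$L$ counter.

Two further components operate the counter.

- The *head* has states $(r,\mathrm{start})$, $(r,\mathrm{no})$, $(r,\mathrm{yes})$ for each row. It also has states $(b,\mathrm{up},t)$, $(b,\mathrm{set},t)$ for each cell and $t\in\{0,1,2\}$, in which it is *at cell $b$*.
- The *controller* has states $\langle i\rangle$ for $1\le i\le L+1$, and $\langle i,l,t\rangle$ for $1\le i\le L$, $1\le l\le N$ and $t\in\{0,1,2\}$.

At time $0$ every row holds $\pi_1$, and the states are $(1,\mathrm{start})$ and $\langle1\rangle$. The steps are as follows.

1. From $(r,\mathrm{start})$ or $(r,\mathrm{no})$ with $\langle i\rangle$, the controller goes to $\langle i+1\rangle$. The head goes to $(r,\mathrm{yes})$ if row $r$ holds $\pi_i$, and to $(r,\mathrm{no})$ otherwise. This is a *read* step.
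2. From $(r,\mathrm{yes})$ with $\langle L+1\rangle$, go to $(r+1,\mathrm{start})$ and $\langle1\rangle$, or halt if $r=k$.
3. From $(r,\mathrm{yes})$ with $\langle i+1\rangle$ and $i<L$, go to $((r-1)N+l,\mathrm{up},0)$ and $\langle i,l,0\rangle$. Here $l$ is the highest position at which $\pi_i$ and $\pi_{i+1}$ differ.
4. From $(b,\cdot,t)$ with $\langle i,l,t\rangle$ and $t<2$, increase $t$ in both states. When $t$ goes from $1$ to $2$, cell $b$ receives $\pi_{i+1}(l)$. This is an *up-write* or a *set-write*, according to the head state.
5. From $(b,\cdot,2)$ with $\langle i,l,2\rangle$, go to $(1,\mathrm{start})$ and $\langle1\rangle$ if $b=1$. Otherwise the head goes to $(b-1,\mathrm{set},0)$, and the controller goes to $\langle i,l-1,0\rangle$ if $l>1$ and to $\langle L,N,0\rangle$ if $l=1$.

The machine finds the first row that does not hold $\pi_L$, advances it, and resets the lower rows to $\pi_1$. It therefore halts at a time $J\ge L^k$. An up-write always increases the index of the vertex in its cell.

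The sum of the contents of all cells is a function $D(\sigma)$ of the controller state $\sigma$. Indeed, every row that is not being rewritten sums to $v_1+\dots+v_N$, and $\langle i,l,t\rangle$ determines the content of the row being rewritten.

### A.2. Coordinates and Costs

Each cell has $n$ main coordinates $x^{(b)}$, constrained to the polyhedron of Lemma 3.3. The head has one auxiliary coordinate for each pair of a state and a residue modulo $4$, and these coordinates sum to one. The controller is encoded in the same way.

The configuration at time $j$, with residue $j\bmod4$, is then a nondegenerate vertex $x^j$ of the product polyhedron. Any function of the head's state and residue is a linear function of $x^j$, and likewise for the controller.

Let $\Gamma=2L+2$ and $\omega_b=\Omega^{b+1}$ for $b\ge0$, where $\Omega$ is large. The vector $c$ equals $-\omega_b\kappa$ on cell $b$. The controller's costs are $C\langle i\rangle=-2i$ and $C\langle i,l,t\rangle=0$. The head's costs are $E(r,\cdot)=(k+2-r)\Gamma$ in the row states, and the following in the cell states.

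| | $t=0$ | $t=1$ | $t=2$ |
|---|---|---|---|
| $E(b,\mathrm{up},t)$ | $\Gamma$ | $0$ | $6\omega_{b-1}$ |
| $E(b,\mathrm{set},t)$ | $5\omega_b$ | $4\omega_b$ | $\omega_b$ |

No cost depends on the residue. The head stores part of the gain from an up-write and spends it on the set-writes that follow.

### A.3. Equations and Multipliers

The system $Tx=\beta$ has three kinds of equations, each satisfied by every $x^j$.

**(E1)** For each cell $b$, $\tau^\top x^{(b)}=\tau^\top v_1$. The multiplier at time $j$ is $0$ if the head is at cell $b$, and $(-1)^j\Lambda$ otherwise. The constant $\Lambda$ is chosen large after $\Omega$.

**(E2)** $\sum_b x^{(b)}-\sum_\sigma D(\sigma)x_\sigma=0$, where the second sum is over the controller's coordinates. The vector multiplier is

$$\nu_j=\omega_b\kappa+e_j$$

when the head is at cell $b$, and $\nu_j=0$ in row states. Here $e_j$ is the indicator vector of the zero coordinates of the current content of cell $b$, negated when $t=1$. The term $\omega_b\kappa$ is determined by the head, and $e_j$ by the controller.

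**(E3)** For each residue $p$, the sum of the head coordinates of residue $p$ minus the sum of the controller coordinates of residue $p$ is zero. The multiplier is $\theta_j$ for $p\equiv j+1$, $-\theta_{j-1}$ for $p\equiv j-1$, and zero otherwise, where

$$\theta_j=\begin{cases}-1&\text{if the step } j\to j+1 \text{ is a read},\\ -7\omega_{b-1}&\text{if it is an up-write at cell } b,\\ 2\omega_b&\text{if it is a set-write at cell } b,\\ \Gamma-1&\text{otherwise, and for } j\in\{-1,J\}.\end{cases}$$

The head state at time $j$ determines the types of both the incoming and the outgoing step, so it determines $\theta_{j-1}$ and $\theta_j$. All multipliers are therefore linear functions of $x^j$. They define $\mu$.

## B. Proofs

### B.1. Proof of Lemma 3.1

Put $W_0=\emptyset$. Since $w^j$ is optimal on $W_j$, we have $S_j\subseteq W_j$ and $V_j\cap W_j=\emptyset$. The set $W_j$ contains $S_i\cup V_i$ for $j-m\le i<j$, which gives the second claim.

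The optimality conditions at $w^j$ hold on all coordinates outside $V_j$. By convexity, $w^j$ minimizes $F$ among the vectors that vanish on $V_j$. For $j<R$, the point $w^j$ is feasible but not optimal on $W_{j+1}$, so the objective values decrease strictly. Hence no later iterate vanishes on $V_j$. ∎

### B.2. Proof of Theorem 3.2

We use the following theorem of Frankl (1982) and Kalai (1984). Suppose that finite sets satisfy $|U_i|\le a$, $|S_i|\le b$, $U_i\cap S_i=\emptyset$, and $U_i\cap S_{i'}\neq\emptyset$ for $i<i'$. Then there are at most $\binom{a+b}{a}$ pairs $(U_i,S_i)$.

Consider the $\lfloor R/q\rfloor$ nonnegative multiples $j$ of $q$ with $j+m<R$. For each, let $U_j$ be a smallest set among the nonempty sets $V_j,\dots,V_{j+m}$. If $|U_j|=a$, then Lemma 3.1 gives $|S_j|\le d-qa$ and $U_j\cap S_j=\emptyset$. It also gives $U_j\cap S_{j'}\ne\emptyset$ for every later index $j'$ under consideration, because $j'>j+m$.

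Thus at most $\binom{d-ma}{a}$ of these indices have $|U_j|=a$. Summing over $a\ge1$ yields $\lfloor R/q\rfloor\le t_m(d)-1$. Hence $R<q\,t_m(d)$, and (5) finishes the proof. ∎

### B.3. Proof of Lemma 3.3

For $1\le a<n/2$, the vectors $(p(1),\dots,p(n))$, with $p$ a monic polynomial of degree $2a$, form an affine space of dimension $2a$. Write it as $A_0x=\alpha_0$ with $n-2a$ independent rows. The kernel of $A_0$ corresponds to the polynomials of degree less than $2a$.

Let $Z\subseteq\{1,\dots,n\}$ be a union of $a$ disjoint pairs of consecutive integers. The polynomial $p(\xi)=\prod_{z\in Z}(\xi-z)$ vanishes on $Z$ and is positive at all other integers. It gives a nondegenerate vertex, because no nonzero polynomial of degree less than $2a$ vanishes on $Z$.

Let $\tau^\top x$ be the coefficient of $\xi^{2a-1}$ in the polynomial of degree less than $n$ that interpolates $x$. The reduced cost of $\tau$ at $i\in Z$ is the value of $\tau$ on the kernel vector that equals $1$ at $i$ and $0$ on $Z\setminus\{i\}$. This vector comes from a Lagrange polynomial of degree exactly $2a-1$, so the value is nonzero.

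At the vertex itself, $\tau^\top x=-\sum_{z\in Z}z$. Over all $a$ there are at least $t_1(n)-2$ sets $Z$, and at most $n^3$ pairs $(a,\sum_{z\in Z}z)$. Take the most frequent pair. ∎

### B.4. Proof of Lemma 3.4

Say that a strictly convex quadratic $\Phi$ *realizes* $(S,V)$ if its minimizer over the vectors supported in $S$ has two properties. It is positive on $S$, and $\nabla\Phi$ there is negative on $V$ and positive outside $S\cup V$.

We use one fact three times. If a square linear system has coefficients and right-hand side polynomial in a parameter, and is nonsingular when the parameter is zero, then its solution is continuous at zero.

*Step 1: generating the multipliers.* For $\varepsilon>0$, let

$$\Phi_1(x)=c^\top x+\frac\varepsilon2\|x\|^2+\frac1{2\varepsilon}\|Tx-\beta+\varepsilon\mu(x)\|^2+\frac1{2\varepsilon^2}\|Ax-\alpha\|^2.$$

Put $y=(Ax-\alpha)/\varepsilon^2$ and $z=(Tx-\beta)/\varepsilon+\mu(x)$. With $\mu'$ the linear part of $\mu$,

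$$\nabla\Phi_1(x)=c+\varepsilon x+(T+\varepsilon\mu')^\top z+A^\top y.$$

If $x$ is supported in $S=S_j$, then

$$x_S=x^j_S+\varepsilon^2A_S^{-1}y,\qquad z=\varepsilon T_SA_S^{-1}y+\mu(x).$$

Stationarity on $S$ is thus a linear system in $y$ that is polynomial in $\varepsilon$. At $\varepsilon=0$ it reads $(c+T^\top\mu(x^j)+A^\top y)_S=0$, which is nonsingular. As $\varepsilon\to0$, the restricted minimizer therefore tends to $x^j$, and the gradient there tends to $g^j$.

*Step 2: splitting the auxiliary coordinates.* For each auxiliary $u$, let $\chi_u(x)$ be the sum of the auxiliary coordinates whose residue has the parity of $p(u)$. By hypothesis 2, $\chi_u(x^j)$ is positive when $j\equiv p(u)\pmod2$ and zero otherwise. For $H$ large, put

$$s_u=(-1)^{p(u)}(\psi_u+H\chi_u).$$

For $j<J$, the sign of $s_u(x^j)$ is $(-1)^j$, except that it is reversed when $u\in S_{j+1}$. Fix $\varepsilon$ so small that the restricted minimizers of $\Phi_1$ retain these signs, are positive on $S_j$, and have gradients that agree in sign with the nonzero entries of $g^j$.

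Replace each auxiliary $x_u$ by two variables with $x_u=w_u^++w_u^-$. For $\eta>0$, define the strictly convex quadratic

$$\Phi_2=\Phi_1(x)+\frac1{2\eta^3}\sum_u\big(w_u^+-w_u^--\eta^2s_u(x)\big)^2.$$

At time $j<J$, let $\varsigma_u$ be the sign of $s_u(x^j)$, and call the copy $w_u^{\varsigma_u}$ *favored*. On the main coordinates we prescribe the pairs in hypothesis 1. On the two copies of $u$ we prescribe the following, with $S_{-1}=\emptyset$.

| Status of $u$ | Support | Violators |
|---|---|---|
| entering: $u\in S_{j+1}$ | favored copy | other copy |
| basic: $u\in S_j$ | both copies | none |
| leaving: $u\in S_{j-1}$ | favored copy | none |
| idle: otherwise | none | favored copy |

Because of the residues modulo $4$, the statuses follow this cyclic order, and only the idle status can repeat. On a transition to idle, the favored copy changes. On a transition from idle to entering, it stays the same. In each of the five possible transitions, the table then gives (3) with $m=1$. Every violator set is nonempty, since some coordinate is entering.

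To see that $\Phi_2$ realizes these pairs, put

$$r_u=\frac{w_u^+-w_u^--\eta^2s_u(x)}{\eta^3},\qquad G=\nabla\Phi_1(x)-\eta^2\sum_ur_u\nabla s_u.$$

The partial derivatives of $\Phi_2$ are $G_i$ for main $i$, and $G_u\pm r_u$ for $w_u^\pm$. The restricted minimizer is characterized by $G_i=0$ for $i\in S_j$, by $x_i=0$ for main $i\notin S_j$, and by

$$\begin{aligned} &r_u=0&&(u\text{ basic}),\\ &r_u=-\varsigma_uG_u,\quad x_u=\varsigma_u\big(\eta^2s_u(x)+\eta^3r_u\big)&&(u\text{ entering or leaving}),\\ &r_u=-s_u(x)/\eta,\quad x_u=0&&(u\text{ idle}).\end{aligned}$$

After the idle values of $r_u$ are substituted into $G$, this system is polynomial in $\eta$. At $\eta=0$ it has a unique solution, in which $x$ is the minimizer of $\Phi_1$ on $S_j$ and $G=\nabla\Phi_1(x)$. For small $\eta$ we conclude the following.

- The main coordinates have the prescribed signs, and both copies of a basic coordinate are positive.
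- For an entering or leaving $u$, the favored copy equals $\eta^2|s_u(x)|+O(\eta^3)>0$. The other copy has derivative $2G_u$, whose sign is correct by hypothesis 2.
- For an idle $u$, the derivatives are $G_u\mp s_u(x)/\eta$. They are negative for the favored copy and positive for the other.

Fix such an $\eta$, and denote the realized pairs by $(\tilde S_j,\tilde V_j)$, $0\le j<J$.

*Step 3: starting from the origin.* Up to a constant, write $\Phi_2(w)=\frac12\|w-\bar w\|_Q^2$ with $Q\succ0$. Let $\gamma$ equal $-1$ on $\tilde S_0$ and $1$ elsewhere. Add a variable $w_0$, and for small $\zeta>0$ put

$$\Phi_3(w,w_0)=\tfrac12\|w-w_0\bar w\|_Q^2+\frac1{2\zeta}\big(w_0-1-\zeta\gamma^\top w\big)^2.$$

This is strictly convex when $\zeta\gamma^\top\bar w\ne1$. Its gradient at the origin is $(\gamma,-1/\zeta)$, so it realizes $(\emptyset,\tilde S_0\cup\{0\})$.

Introduce $z$ through $w_0=1+\zeta\gamma^\top w+\zeta z$. The gradient in $w$ is $Q(w-w_0\bar w)-\zeta z\gamma$, and stationarity in $w_0$ reads $z=\bar w^\top Q(w-w_0\bar w)$. At $\zeta=0$, the stationarity system on $\tilde S_j\cup\{0\}$ reduces to that of $\Phi_2$ on $\tilde S_j$. Hence $\Phi_3$ realizes every $(\tilde S_j\cup\{0\},\tilde V_j)$ when $\zeta$ is small. These pairs, preceded by the pair at the origin, form a $1$-legal sequence.

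Finally, let $B>0$ exceed every entry of the gradients at these finitely many minimizers. Let $f$ be $\Phi_3/B$ minus the sum of all variables. Then (4) holds, and Section 2.2 gives $R\ge J$. ∎

### B.5. Proof of Theorem 3.5

We check the hypotheses of Lemma 3.4 for the data of Appendix A. The polyhedron is a product, so reduced costs can be computed factor by factor. In the head and the controller, the reduced cost of a coordinate is its cost minus that of the occupied coordinate.

*Hypothesis 1.* Suppose that the head is not at cell $b$. The cost on that cell is $-\omega_b\kappa+\nu_j+(-1)^j\Lambda\tau$. For large $\Lambda$, its reduced cost has the signs of the reduced cost of $(-1)^j\tau$. These are nonzero outside the support by Lemma 3.3. While the head is away, the content is constant and consecutive violator sets are disjoint.

When the head is at cell $b$, the cost is $e_j$. It vanishes on the support and so equals its own reduced cost. There are no violators at $t=0$ or $t=2$, and all zero coordinates violate at $t=1$. The content changes only from $t=1$ to $t=2$, when every support is allowed. Hence (3) holds throughout, including when the head arrives and leaves.

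*Hypothesis 2.* The residue condition holds by construction. Let $\Delta$ denote the change over the step $j\to j+1$. At time $j$, the next head and controller coordinates have reduced costs

$$\Delta E+\theta_j\qquad\text{and}\qquad\Delta C-\nu_j^\top\Delta D-\theta_j.$$

At time $j+1$, the reduced costs of the previous coordinates are the negatives of these expressions, with $\nu_{j+1}$ in place of $\nu_j$. It suffices to show that

$$\Delta C-\nu^\top\Delta D<\theta_j<-\Delta E\qquad\text{for }\nu\in\{\nu_j,\nu_{j+1}\}. \tag{7}$$

We have $\Delta D=0$ except in a write. In a write that changes cell $b$ from $v$ to $v'$, the left side of (7) is $-\omega_b\kappa^\top(v'-v)+O(1)$, where the $O(1)$ term does not depend on $\Omega$. Using (6), we obtain the following for large $\Omega$.

| Step | Left side of (7) | $\theta_j$ | $-\Delta E$ |
|---|---|---|---|
| read | $-2$ | $-1$ | $0$ |
| up-write | $\le-\delta\omega_b+O(1)$ | $-7\omega_{b-1}$ | $-6\omega_{b-1}$ |
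| set-write | $\le\omega_b+O(1)$ | $2\omega_b$ | $3\omega_b$ |
| other | $\le 2L=\Gamma-2$ | $\Gamma-1$ | $\ge\Gamma$ |

For the last entry, steps 2 and 3 and the step out of $(b,\mathrm{up},0)$ lower $E$ by at least $\Gamma$. Each remaining step lowers $E$ by an amount that tends to infinity with $\Omega$. Thus (7) holds for large $\Omega$.

*Hypothesis 3.* Consider the event that a given auxiliary coordinate is occupied at time $j+1$. For the controller state $\langle1\rangle$, this happens exactly when the controller is in $\langle L+1\rangle$ or the head is in $(1,\cdot,2)$, with the preceding residue. Take $\psi_u$ to be the sum of these two indicators minus $1/2$.

For every other coordinate, steps 1–5 describe the event by a condition on the head together with a condition on the controller. Either may be vacuous, and the residue is included. Let $I_1,I_2$ be their indicators, which are linear in $x^j$. We take $\psi_u=I_1+I_2-3/2$, except for the head states $(r,\mathrm{yes})$ and $(r,\mathrm{no})$, which also involve the test in a read step.

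For that test, define $\rho(\pi)=\sum_l\omega_l\,\kappa^\top\pi(l)$. When $\Omega$ is large, $\rho(\pi_{i+1})\ge\rho(\pi_i)+1$ for $i<L$. In a read step with controller $\langle i\rangle$, row $r$ holds some $\pi_{i'}$ with $i'\ge i$. The quantity

$$\ell=\rho(\pi_i)+\tfrac12-\rho(\text{row } r)$$

is affine in $x^j$. It is positive if $i'=i$ and negative otherwise. For the two states, take $\psi_u=\pm\ell-H'(2-I_1-I_2)$ with $H'$ large.

*Counting.* There are $kNn$ main coordinates and $4(3k+6kN)\le36kN$ head coordinates. The number of controller coordinates depends only on $n$. Lemma 3.4 gives a strictly convex quadratic in at most $kN(n+72)+O_n(1)$ variables with

$$R\ge(N!)^k\ge(N/e)^{kN}.$$

Given $d$, take the largest $k$ that fits. Add $w_i^2/2$ to the loss for each unused variable, which then stays at zero and never violates. We obtain

$$\liminf_{d\to\infty}\frac{\log R}{d}\ge\frac{\log N-1}{n+72}.$$

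By Lemma 3.3 and (5), the right side exceeds $\log\lambda$ for large $n$. Finally, every strictly convex quadratic equals $\frac12\|Xw-y\|^2$ plus a constant, with $X$ square and invertible. ∎

For Remark 3.6, fix $n$. One can take $\Omega=O_n(k)$, and then all data of Appendix A and all functions $s_u$ have polynomially many bits. Each requirement on $\varepsilon$, $\eta$ or $\zeta$ concerns the sign, near zero, of a rational function of that parameter. By Cramer's rule, its coefficients have polynomially many bits, uniformly in $j$. Cauchy's bound on the nonzero roots of a polynomial therefore lets us choose the three parameters in turn, and then $B$, with polynomially many bits.

### B.6. Proof of Lemma 3.7

By (5), we can choose $\nu$ and $1\le a\le\nu/q$ with $C:=\binom{\nu-ma}{a}>\lambda^\nu$. Let $\mathcal X$ be the set of partitions $(S,V^0,\dots,V^m)$ of $\nu$ points with every $|V^r|=a$.

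For each $r$, the tuple $(V^s)_{s\ne r}$ takes $H=|\mathcal X|/C$ values. Encode it injectively as $\chi_r(x)\in\mathbb Z_H$. If $x\ne x'$ and $\chi_r(x)=\chi_r(x')$, then $V^r(x)$ and $V^r(x')$ are different $a$-subsets of the same set $S\cup V^r$. Hence $V^r(x)$ meets $S(x')$.

An array $(x_z)$ of elements of $\mathcal X$, indexed by $z\in\{1,\dots,L\}^2$, defines a partition of $n=L^2\nu$ points. Put $e_r=(r,r^2)$. For each $p\in\mathbb Z^2$, form the checksum $\sum_{r=0}^m\chi_r(x_{p+e_r})$, omitting terms outside the grid. At most $(L+m)(L+m^2)$ checksums contain any term. For large $L$, some family of at least

$$|\mathcal X|^{L^2}H^{-(L+m)(L+m^2)}=C^{L^2}H^{-O(L)}\ge\lambda^n$$

arrays therefore shares all its checksums.

Take two different arrays in this family and fix $r$. Among the positions where they differ, let $z$ maximize $h(z)=z_2-2rz_1$. Since $h(e_s)-h(e_r)=(s-r)^2$, the arrays agree at every grid position $z-e_r+e_s$ with $s\ne r$. The checksum at $z-e_r$ then gives $\chi_r(x_z)=\chi_r(x'_z)$, so $V^r(x_z)$ meets $S(x'_z)$. ∎

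### B.7. Proof of Theorem 3.8

We construct a long $m$-legal sequence with

$$S_i\cap V_j\ne\emptyset\qquad\text{for all } i>j, \tag{8}$$

and then fit a loss to it.

*The sequence.* Apply Lemma 3.7 with a base strictly between $\lambda$ and $\lambda_m$, and with $n$ so large that $N>\lambda^{n+q}$. Take $k$ *blocks* of $n$ coordinates, each carrying one of the $N$ partitions as its *content*. Take also $k+N$ *flags*, one for each block and one for each partition. A flag has $q$ coordinates and the fixed partition with $S=\emptyset$ and singletons $V^r$.

Group time into rounds of $q$ steps, numbered $r=0,\dots,m$. In each round, a block or flag is in one of four modes.

| Mode | Support at step $r$ | Violators at step $r$ |
|---|---|---|
| rest | $S$ | $V^r$ |
| fill | $S\cup V^0\cup\dots\cup V^{r-1}$ | $V^r$ |
| full | all coordinates | none |
| drain | $S\cup V^r\cup\dots\cup V^m$ | none |

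List all $N^k$ content vectors so that consecutive ones differ in one block. The change of block $b$ from $v$ to $v'$ takes one *epoch* of four rounds.

1. The flags of $b$ and $v$ fill.
2. These flags are full, and block $b$ fills with content $v$.
3. These flags are full, and block $b$ drains with content $v'$.
4. These flags drain.

Everything else rests. The support of a block always contains the set $S$ of its content.

Finally, add one *clock* coordinate for each residue $p$ modulo $4q$. It violates when $j\equiv p$, and it belongs to the support unless $j\equiv p-m,\dots,p$.

Every coordinate enters the support only just after violating. It violates only if it was zero and nonviolating at the preceding $m$ times, as far as these exist. The sequence is therefore $m$-legal, and the clock makes every $V_j$ nonempty.

*Verification of (8).* Suppose that $i>j$ and $S_i\cap V_j=\emptyset$. The clock forces $i\equiv j-h\pmod{4q}$ for some $0\le h\le m$. By Lemma 3.7, each block that rests or fills at time $j$ has the same content at time $i$.

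Suppose first that no block drains at time $j$, so the two content vectors agree. Each content vector is held during a single interval. This interval either has length $2q$, or has length $4q$ and begins with a round in which a block drains. Hence $i-j<3q$, whereas the clock requires $i-j\ge4q-m>3q$.

Suppose instead that $j$ lies in the third round of an epoch with flags $b,v$. Then $i$ lies in the second or third round of its epoch, whose two flags are full. All flags other than $b,v$ have a violator at time $j$, so the two epochs use the same flags. They also agree on the contents of all blocks other than $b$. They thus start from the same content vector and are the same epoch. This gives $i=j-h\le j$, a contradiction.

Now replace $(S_0,V_0)$ by $(\emptyset,S_0\cup V_0)$. This preserves both (3) and (8).

*The loss.* Let $w^j$ be the indicator vector of $S_j$. Start from $f(w)=\frac12\|w\|^2$ and process the indices in decreasing order. At index $j$, add

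$$\tfrac12\max\{0,\ 1+a_j^\top(w-w^j)\}^2,$$

whose gradient at $w^j$ is $a_j$. Choose the entries of $a_j$ outside $V_j$ so that the new gradient of $f$ at $w^j$ is $-1$ on $S_j$ and $0$ outside $S_j\cup V_j$. Set its entries on $V_j$ to $-H_j$.

For large $H_j$, (4) holds at $w^j$. By (8), the new term then also vanishes near every $w^i$ with $i>j$, so (4) continues to hold at those points.

The final $f$ is strongly convex and piecewise quadratic, with Lipschitz gradient. By Section 2.2, it requires at least $4q(N^k-1)$ restarts in dimension $k(n+q)+q(N+4)$. Since $N>\lambda^{n+q}$, letting $k$ grow and padding as in Appendix B.5 completes the proof. ∎
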